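# Order-Optimal Estimation of Rate-Limited Line Fault Currents in DC Microgrids with Unknown Load Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a generation unit of a DC microgrid can estimate a faulty line current from its local residual when its power load makes unknown steps. We use the parity-space model of Dong, Sadabadi, Mattsson and Teixeira. Their bound for a regularized least-squares (LS) estimator controls only the bias, grows with the load step, and contains the error of the previous load estimate. We show that it is false as stated and correct it. We then give a different estimator, whose error bound contains neither load term.

Suppose that over $N$ samples the load makes at most $s$ steps of any size and spacing, and that the fault current starts at zero and changes by at most $L$ per sample. The noise has zero mean, an unknown law, and a known covariance satisfying two-sided bounds at level $\sigma$. The voltage is a given trajectory in a regulation band, either constant ($a=0$) or with a uniformly exciting relative ripple of size $a$. We prove that the minimax root-mean-square (RMS) error has order
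$$
\min\Big\{LN,\ \ sL+\sqrt{L\sigma}\,s^{3/4}N^{1/4},\ \ sL+\frac La+\Big(\frac{L\sigma^2s}{a}\min\{s,a^{-1}\}\Big)^{1/3}\Big\},
$$
and that a linear-time trimming estimator attains it. We also find the order under higher-moment and sub-Gaussian noise conditions, and for every voltage in the band when the rate limit is placed on the fault power.

## 1. Introduction

Protection of a DC microgrid benefits from knowing the size of a line fault as well as its presence. When line currents are not measured, each distributed generation (DG) unit must infer the fault current from its own current balance. That balance contains the sum $f+P/V$ of the fault current and the current drawn by an unknown power load. Voltage variation can separate the two, but the controller is built to suppress it. The other source of information is that loads move in occasional steps while incipient faults move gradually. We quantify what the two sources can achieve together.

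### 1.1. Literature Review

Van der Ploeg et al. [2] separate additive and multiplicative faults that share one channel by regression on a moving window. Their error bounds [2, Theorems 3.5 and 3.7] divide by the empirical standard deviation of the regressor, so they give no guarantee at constant voltage.

The closest work is that of Dong et al. [1], who construct a local residual for each DG unit and regularize the regression toward the previous load estimate. Their main theorem [1, Theorem 4.4] bounds the bias in terms of the fault variation, the load step and the previous load error. It does not bound that previous error or the variance, and it comes with no lower bound.

Statistically, the task is to estimate a linear functional over a union of convex sets, one for each pattern of step times. Donoho [3] treated one convex set under Gaussian noise. Cai and Low [4] and Juditsky and Nemirovski [5] treated finite unions for specified noise families. The general optimality guarantee in [5] loses a factor logarithmic in the number of sets, and the estimator solves a convex program for each pair of sets. Here there are $\binom{N-1}{s}$ sets. Pein and Shah [6] study change-point regression with an additive smooth component, which is the structure of our model at constant voltage.

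Several of our tools are borrowed. Removing jumps by discarding large increments is standard for jump diffusions [7]. The trimmed mean is a classical robust estimator; see [8]. Comminges et al. [9] obtain lower bounds by hiding a sparse signal in an unknown noise law. We adapt that idea to randomly shifted bursts, whose mean is cancelled by an admissible fault. We are not aware of an earlier determination of the error order in the present problem.

### 1.2. Main Contributions

All results concern the local model of Section 2.

- **Exact bias of the regularized estimator.** We give a counterexample to [1, Theorem 4.4] and replace that bound by an identity (Proposition 3.1). We also show that at constant voltage no affine estimator can separate large load steps from slow faults (Proposition 3.3).

- **An error bound free of the load size.** We bound the RMS error of three trimming estimators for arbitrary fault signals and loads with at most $s$ steps. The bounds involve neither the step sizes nor a prior load estimate. One of them needs no excitation (Proposition 4.1).

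- **Matching lower bounds.** For rate-limited fault currents and constant or uniformly exciting voltages, no estimator does better by more than a constant factor (Theorem 4.2). For rate-limited fault power, the same holds for every voltage in the regulation band (Theorem 4.3).

Section 2 states the problem, Section 3 examines the regularized estimator, Section 4 presents the new estimators and the main theorems, and Section 5 concludes. The longer proofs are in the Appendix.

**Notation.** The all-ones vector is $\mathbf 1$. Entrywise products and quotients are $x\circ y$ and $x/y$. We write $\mathrm{Lip}(x)=\max_k|x_{k+1}-x_k|$, and $\|x\|_{(t)}$ for the sum of the $t$ largest absolute entries of $x$ (all of them if there are fewer). For a random variable, $\|X\|_{L^r}=(\mathbf E|X|^r)^{1/r}$. The symbol $\asymp$ means equality up to absolute constant factors.

## 2. Model Description and Problem Statement

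### 2.1. Residual Dynamics

We fix one DG unit and omit its index. The pre-filters of [1, Section 4] remove the actuator fault and the healthy line currents. After sampling, the remaining residual is modeled there by
$$
x_{k+1}=A_rx_k+B_{\mathcal G}\,(f_k+P_k/V_k)+B_\varpi\varpi_k,\qquad \tilde r_k=C_rx_k. \tag{1}
$$
Here $f$ is the aggregate faulty line current, $P>0$ is the load, $V$ is the known voltage, and $\varpi$ is noise. The system is stable and observable, has order $d$, and has unit steady-state gain from $f$.

Let $V^*$ be the nominal voltage, and put $p_k=P_k/V^*$ and $w_k=V^*/V_k$. Write $\det(\lambda I-A_r)=\sum_{j=0}^d\chi_j\lambda^j$ and set $z_k=\sum_j\chi_j\tilde r_{k+j}/\sum_j\chi_j$. The Cayley–Hamilton theorem eliminates the state. Over $N$ input samples this gives
$$
z=\mathcal Z(w\circ p+f)+\Omega,\qquad (\mathcal Zy)_k=\sum_{j=0}^{d-1}b_jy_{k+j},\quad 1\le k\le N-d+1, \tag{2}
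$$
where $\sum_jb_j=1$ and $\Omega$ is the filtered noise. By observability, (2) is the parity-space relation of [1], written in a basis of the parity space.

A *window* $W$ consists of $M\ge d$ consecutive samples; in the notation of [1], $M=T-1$. Let $W^\circ$ be its first $M-d+1$ indices. For $k\in W^\circ$, the value $z_k$ involves $p$ and $f$ only on $W$.

### 2.2. Noise and Voltage

**Assumption 2.1 (Noise).** The vector $\Omega$ has zero mean and a known covariance $\Sigma$. For some $0<\underline\sigma\le\sigma$,
$$
\underline\sigma^2\mathcal Z\mathcal Z^\top\preceq\Sigma\preceq\sigma^2I. \tag{3}
$$

Every positive definite $\Sigma$ satisfies (3) for some constants. If the noise sources of [1] are white and the line-current noise is nonzero, the constants do not depend on $N$. Indeed, $\Omega$ is then a finite moving average, and the line-current noise enters through the same channel as $f$.

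For $q\in\{2,4,\dots\}\cup\{\infty\}$, let $\mathcal Q$ be the set of even integers $r$ with $2\le r\le q$. Let $\mathcal N_q$ be the set of laws with zero mean and covariance $\Sigma$ such that
$$
\|u^\top\Omega\|_{L^r}\le\sqrt{r\,u^\top\Sigma u}\qquad\text{for all }u\text{ and all }r\in\mathcal Q. \tag{4}
$$
For $q=2$, condition (4) is automatic, so $\mathcal N_2$ is the known-covariance model used in [1]. The class $\mathcal N_\infty$ is sub-Gaussian and contains the Gaussian law. Independence over time is not assumed. Minima over $r$ are always taken over $\mathcal Q$.

**Assumption 2.2 (Regulation band).** We have $w=\mathbf 1+\varepsilon$ with $\|\varepsilon\|_\infty\le a\le1/(2\|b\|_1)$.

Put $\psi=\mathcal Zw$. Since $\|b\|_1\ge1$, all entries of $w$ and $\psi$ lie in $[1/2,3/2]$. Assumptions 2.1 and 2.2 hold throughout. The next one is used only where stated.

**Assumption 2.3 (Uniform excitation).** We have $a>0$, and for some $\gamma>0$ the empirical standard deviation of $\psi$ on $W^\circ$ is at least $\gamma a$ for every window $W$.

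For example, this holds with $\gamma=1$ when $d=1$, $M=2$ and $\varepsilon_k=a(-1)^k$. The ripple $a$ may be arbitrarily small.

### 2.3. Problem Statement

A *step* is an index $k\ge2$ with $p_k\ne p_{k-1}$. For $L>0$ and integers $N\ge M$ and $1\le s<N$, define
$$
\mathcal F(s,L)=\{(p,f):\ p>0\text{ has at most }s\text{ steps},\ f_1=0,\ \mathrm{Lip}(f)\le L\}.
$$
Some restriction on the fault is necessary, because at constant voltage a fault step and a load step give identical data.

An estimator is a measurable function of $z$. It may depend on the voltage and on the parameters of the classes. The target is either the present current $f_N$ or, as in [1], the average $\bar f$ over the last window. We seek the smallest worst-case error over $\mathcal F(s,L)$ and $\mathcal N_q$. As in the proof of [1, Theorem 4.4], the voltage, load and fault are deterministic unless stated otherwise.

## 3. Error of the Regularized Least-Squares Estimator

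Consider one window, so that $N=M$. Up to a rescaling of $\eta>0$, the estimator of [1] is
$$
(\hat p,\hat f)=\arg\min_{(x,y)\in\mathbb R^2}\ \|z-\mathcal Z(xw+y\mathbf 1)\|^2_{\Sigma^{-1}}+\eta\,(x-\hat p_-)^2, \tag{5}
$$
where $\hat p_-$ is the previous load estimate. Put $\Delta f=f-\bar f\mathbf 1$ and $\Delta P=w\circ(p-p_1\mathbf 1)$. The bound in [1, Theorem 4.4] has the form
$$
|\mathbf E\hat f-\bar f|\le\frac{K_1}{K_2+\eta}\big(\|\Delta f\|_2+\|\Delta P\|_2\big)+K_3|p_1-\hat p_-|, \tag{6}
$$
with $K_1,K_2,K_3$ independent of $\eta$. To compute the bias, define
$$
\mathcal H=\mathcal Z^\top\Sigma^{-1}\mathcal Z,\qquad \pi=\frac{\mathcal H\mathbf 1}{\mathbf 1^\top\mathcal H\mathbf 1},\qquad \bar w=\pi^\top w,\qquad \tilde w=w-\bar w\mathbf 1,
$$
$$
\mathcal I=\tilde w^\top\mathcal H\tilde w,\qquad \pi_\eta=\pi-\frac{\bar w\,\mathcal H\tilde w}{\mathcal I+\eta}.
$$

**Proposition 3.1 (Exact bias).** For arbitrary $p$ and $f$ and any integrable $\hat p_-$, the estimator (5) satisfies
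$$
\mathbf E\hat f-\bar f=(\pi_\eta-\mathbf 1/M)^\top\Delta f+\pi_\eta^\top\Delta P+\frac{\eta\bar w}{\mathcal I+\eta}\,(p_1-\mathbf E\hat p_-). \tag{7}
$$

*Proof.* We have $\mathbf 1^\top\mathcal H\tilde w=0$, so (5) separates in the variables $x$ and $y+\bar wx$. Hence
$$
\hat f+\bar w\hat p=\frac{\mathbf 1^\top\mathcal Z^\top\Sigma^{-1}z}{\mathbf 1^\top\mathcal H\mathbf 1},\qquad \hat p=\frac{\tilde w^\top\mathcal Z^\top\Sigma^{-1}z+\eta\hat p_-}{\mathcal I+\eta}.
$$
Substitute $\mathbf Ez=\mathcal Z(p_1w+\bar f\mathbf 1+\Delta f+\Delta P)$ and use $\mathbf 1^\top\Delta f=0$. ∎

The smallest valid coefficient of $\|\Delta f\|_2$ is therefore $\|\pi_\eta-\mathbf 1/M\|_2$. It need not vanish as $\eta\to\infty$.

**Remark 3.2 (A counterexample to (6)).** Take $d=2$, $M=3$ and stationary noise, so that the two diagonal entries of $\Sigma$ agree. Then $\pi=\frac12(b_0,1,b_1)^\top$. Let the load be constant, $\hat p_-=p_1$ and $f=(0,1,0)^\top$. For every voltage trajectory, the bias tends to $\frac12-\frac13=\frac16$ as $\eta\to\infty$, while the right side of (6) tends to zero. The proof in [1] treats a rank-one penalty as if it raised the smallest eigenvalue of the normal matrix by $\eta$.

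At constant voltage, $\tilde w=0$ and $\hat p=\hat p_-$. The load estimate never moves, so a load step leaves a permanent bias. The difficulty is shared by all affine estimators, on any horizon $N$.

**Proposition 3.3 (Limitation of affine estimators).** Let $a=0$. Over the pairs in $\mathcal F(1,L)$ whose step in $p$ has size at most $\Delta$, every affine estimator of $f_N$ has worst-case absolute bias at least $\frac12\min\{\Delta,L(N-1)\}$.

*Proof.* Write $\hat f=u_0+u^\top z$ and $c_t=u^\top\mathcal Z\mathbf 1_{\ge t}$ for $2\le t\le N$, where $\mathbf 1_{\ge t}$ is the unit step at $t$. Fix $p_*>\Delta$.

If some $|c_t|\ge1/2$, take $p=p_*\mathbf 1\pm\Delta\mathbf 1_{\ge t}$ and $f=0$. The two biases differ by at least $\Delta$. Otherwise take $p=p_*\mathbf 1$ and $f_k=\pm L(k-1)$. The two biases differ by $2L\sum_t(1-c_t)\ge L(N-1)$. ∎

## 4. Estimation of the Faulty Line Current by Trimming

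The estimator has three stages:

1. Estimate the sum of load and fault on consecutive blocks.
2. Add up the increments between blocks, omitting the largest ones. This tracks the change of the fault.
3. If the excitation is sufficient, recover the remaining offset from regression intercepts.

### 4.1. Design of the Block Statistics

Choose integers $h\ge1$ and $m\ge0$ with $Mmh\le N$. Divide the last $Mmh$ samples into windows $W_1,\dots,W_{mh}$. Group these into $m$ blocks of $h$ consecutive windows. Let $j(i)$ be the block containing $W_i$, and put $\mathcal K_j=\bigcup_{j(i)=j}W_i^\circ$.

Under Assumption 2.3, let $\bar\psi_i$ and $\varsigma_i$ be the empirical mean and standard deviation of $\psi$ on $W_i^\circ$. Define a vector $\beta_i(x)$, supported on $W_i^\circ$, by
$$
\beta_{i,k}(x)=\frac1{|W_i^\circ|}\Big(1+\frac{(x-\bar\psi_i)(\psi_k-\bar\psi_i)}{\varsigma_i^2}\Big). \tag{8}
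$$
Thus $\beta_i(x)^\top z$ is the value at $x$ of the LS line of $z$ against $\psi$, which is the window regression of [2]. The intercept, at $x=0$, estimates the fault but is ill-conditioned. The value at $x=1$ estimates load plus fault and is well-conditioned.

The block statistic is $Q_j=\alpha_j^\top z$, with one of two choices of weights:
$$
\text{ratio weights: }\ \alpha_j=\frac{\mathbf 1_{\mathcal K_j}}{\sum_{k\in\mathcal K_j}\psi_k},\qquad\quad \text{regression weights: }\ \alpha_j=\frac1h\sum_{j(i)=j}\beta_i(1). \tag{9}
$$
Here $\mathbf 1_{\mathcal K_j}$ is the indicator of $\mathcal K_j$. The ratio weights need no excitation.

### 4.2. Design of the Faulty Line Current Estimator

Let $\mathcal T$ index the $\min\{2s,m-1\}$ increments $Q_{j+1}-Q_j$ of largest absolute value, with ties broken by index. Put
$$
S_j=\sum_{i<j,\ i\notin\mathcal T}(Q_{i+1}-Q_i), \tag{10}
$$
and set $S_m=0$ if $m=0$. Let $\mathrm{TM}_s$ denote the mean of a list after its $s$ largest and $s$ smallest entries are removed. Define
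$$
\hat f^{\rm I}=w_NS_m,\qquad \hat f^{\rm II}=S_m,\qquad \hat f^{\rm III}=S_m+\mathrm{TM}_s\big(\beta_i(0)^\top z-S_{j(i)}\big)_{i=1}^{mh}. \tag{11}
$$
The first estimator uses the ratio weights. The other two use the regression weights.

Below, $C$ denotes a constant that depends only on $M$ and $\|b\|_1$, and also on $\gamma$ when Assumption 2.3 is used. Its value may change between occurrences.

**Proposition 4.1 (Performance bound for arbitrary faults).** Let the load have at most $s$ steps, let $f$ be arbitrary, and let the noise law belong to $\mathcal N_q$. Put
$$
\mathcal B(x)=sh\,\mathrm{Lip}(x)+s\sigma\min_r\sqrt{r/h}\,(m/s)^{1/r},
$$
where the second term is omitted if $m\le2s$.

1. If $m=\lfloor N/(Mh)\rfloor$, then $\|\hat f^{\rm I}-f_N\|_{L^2}\le C\big(|f_1|+\mathcal B(f/w)\big)$.
2. If, in addition, Assumption 2.3 holds, then $\|\hat f^{\rm II}-f_N\|_{L^2}\le C\big(|f_1|+\mathcal B(f)\big)$.
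3. If Assumption 2.3 holds and $4s\le mh\le N/M$, then
$$
\|\hat f^{\rm III}-f_N\|_{L^2}\le C\mathcal B(f)+\frac Ca\Big[\mathrm{Lip}(f)+\frac{\sigma}{\sqrt{mh}}+\sigma\min_r\sqrt r\Big(\frac s{mh}\Big)^{1-1/r}\Big].
$$

*Proof.* See Appendix A. ∎

### 4.3. Optimal Performance Bounds

For a look-back length $n>0$, define
$$
h_r(n)=\Big(\frac{\sqrt r\,\sigma\,(n/s)^{1/r}}{L}\Big)^{\frac{2r}{3r+2}},\qquad h_*(n)=\min\Big\{\frac ns,\ \max\big\{1,\min_rh_r(n)\big\}\Big\}, \tag{12}
$$
$$
\mathcal A(n)=sLh_*(n),\qquad \mathcal E(n)=sL+\frac1a\Big[L+\frac\sigma{\sqrt n}+\sigma\min_r\sqrt r\,(s/n)^{1-1/r}\Big], \tag{13}
$$
with $\mathcal E=\infty$ if $a=0$. The quantity $\mathcal A(n)$ is the error accumulated while tracking the fault through $n$ samples. The quantity $\mathcal E(n)$ is the error left after using their excitation. The optimal order is
$$
\mathcal R=\max_{n\in\{1,\dots,N\}}\min\{\mathcal A(n),\mathcal E(n)\}. \tag{14}
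$$

**Algorithm 1 (Estimation of the faulty line current).**

- (a) If $a=0$, output $\hat f^{\rm I}$ with $h=\lceil2h_*(N)\rceil$ and $m=\lfloor N/(Mh)\rfloor$.
- (b) If $a>0$, look for the least positive integer $n_*\le N/(6M)$ with $\mathcal E(n_*)\le\mathcal A(n_*)$. If it exists, output $\hat f^{\rm III}$ with $h=\lceil2h_*(n_*)\rceil$ and $m=\lceil4n_*/h\rceil$.
- (c) If $a>0$ and there is no such integer, output $\hat f^{\rm II}$ with $h$ and $m$ as in (a).

**Theorem 4.2 (Minimax error of faulty line current estimation).** Consider model (2) under Assumptions 2.1 and 2.2. Let $\ell(f)$ be $f_N$ or $\bar f$, and take suprema over $\mathcal F(s,L)$ and $\mathcal N_q$.

1. If $a=0$ or Assumption 2.3 holds, the output of Algorithm 1 satisfies
$$\sup\|\hat f-\ell(f)\|_{L^2}\le C\mathcal R.$$
2. For each voltage trajectory in the band, every estimator satisfies
$$\sup\mathbf E|\hat f-\ell(f)|\ge c\,\mathcal R,$$
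where $c>0$ depends only on $M$ and $\underline\sigma/\sigma$.
3. If $a=0$, or if $q=2$ and $s\ge3$, the same lower bound holds for $\sup|\mathbf E\hat f-\ell(f)|$. An undefined expectation counts as infinite bias.

*Proof.* See Appendix B for part 1 and Appendix C for parts 2 and 3. ∎

The constants do not depend on $N$, $s$, $L$, $a$ or $q$. Appendix D evaluates $\mathcal R$ in two cases. For $q=2$, which is the noise model of [1],
$$
\mathcal R\asymp\min\Big\{LN,\ \ sL+\sqrt{L\sigma}\,s^{3/4}N^{1/4},\ \ sL+\frac La+\Big(\frac{L\sigma^2s}{a}\min\{s,a^{-1}\}\Big)^{1/3}\Big\}. \tag{15}
$$
For $q=\infty$ and $a=0$,
$$
\mathcal R\asymp\min\Big\{LN,\ \ sL+s\Big[L\sigma^2\log\Big(e+\frac Ns\Big(\frac L\sigma\Big)^{2/3}\Big)\Big]^{1/3}\Big\}. \tag{16}
$$

The factors that appear in (6) now enter as follows.

1. **Load steps.** Only their number matters. They may be arbitrarily large and may coincide with the onset of the fault.
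2. **Vanishing excitation.** At constant voltage with one step, the error is at most $C(L+\sqrt{L\sigma}N^{1/4})$. By Proposition 3.3, affine estimators have worst-case bias at least $L(N-1)/2$ on the same class. This includes (5), iterated from a given initial load estimate.
3. **Persistent excitation.** The last entry of (15) is independent of $N$, so the error does not grow with the horizon for fixed $s$. Its noise term then grows only like $a^{-1/3}$ as the ripple shrinks.
4. **Bias as the criterion.** In the cases of part 3, asking only for small bias, as [1] does, gives no better order than asking for small RMS error.

A voltage transient may be neither constant nor uniformly exciting. To cover it, we place the rate limit on the normalized fault power $g=f/w=V\circ f/V^*$.

**Theorem 4.3 (Every voltage in the band).** Under Assumptions 2.1 and 2.2, replace $\mathrm{Lip}(f)\le L$ by $\mathrm{Lip}(g)\le L$ in the definition of $\mathcal F(s,L)$. For each voltage trajectory, the minimax RMS error for $f_N$ over this class and $\mathcal N_q$ lies between $c\mathcal A(N)$ and $C\mathcal A(N)$.

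The upper bound is attained by $\hat f^{\rm I}$, with $h$ and $m$ as in step (a). It remains valid when the voltage, load and fault depend arbitrarily on the noise, provided that their constraints hold almost surely.

*Proof.* See Appendices B and C. ∎

The last assertion allows for closed-loop operation, where the noise drives the voltage. The upper bound applies to bounded, rate-limited currents through the inequality $\mathrm{Lip}(g)\le2\,\mathrm{Lip}(f)+\|f\|_\infty\mathrm{Lip}(V)/V^*$.

**Remark 4.4 (Tuning and complexity).** The estimators need an upper bound $s$ on the number of steps. The values of $L$, $\sigma$ and $q$ serve only to tune them, and Proposition 4.1 covers other tunings. Order statistics can be selected in linear time, so for fixed $d$ each estimate in (11) costs $O(N)$ operations.

**Remark 4.5 (Scope of the optimality claim).** Optimality is in the worst case, among estimators that use the local residual. For an abrupt fault under a known constant load, (5) can do better. The least favorable noise is not Gaussian, so the lower bounds are not claimed for noise known to be Gaussian. Some least favorable loads have closely spaced steps, so a prescribed dwell time could reduce the minimax error. The upper bounds hold under either extra restriction. The constants have not been optimized.

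## 5. Conclusions

We corrected the bias bound of [1] and obtained RMS bounds, for new estimators, that involve neither the size of the load steps nor a prior load estimate. For rate-limited fault currents and constant or uniformly exciting voltages, their order is optimal jointly in the horizon, number of steps, fault rate, noise level and ripple. Three questions remain open: (i) the optimal order for rate-limited currents under intermittent excitation, (ii) the effect of a prescribed dwell time, and (iii) the gain from sharing residuals between neighboring units.

## Appendix A. Proof of Proposition 4.1

We begin with two deterministic lemmas.

**Lemma A.1 (Trimmed increments).** Let $Q_j=J_j+G_j+\nu_j$ for $1\le j\le m$. Suppose that $J_{j+1}\ne J_j$ for at most $2s$ indices, and that $|G_{j+1}-G_j|\le\omega$ for all $j$. Then
$$
\mathcal D:=\max_j|S_j-(G_j-G_1)|\le6s\omega+7\|\nu\|_{(2s)}.
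$$
If $m\le2s$, then $\mathcal D\le2s\omega$.

*Proof.* If $m\le2s$, every $S_j$ is zero, which gives both claims. Otherwise put $D_i=Q_{i+1}-Q_i$ and $E_i=G_{i+1}-G_i+\nu_{i+1}-\nu_i$. Choose a set $\mathcal C$ of $2s$ indices outside which $D_i=E_i$. Then
$$
S_j-\sum_{i<j}E_i=\sum_{i<j,\ i\in\mathcal C\setminus\mathcal T}D_i-\sum_{i<j,\ i\in\mathcal C\cup\mathcal T}E_i.
$$
The sets $\mathcal C\setminus\mathcal T$ and $\mathcal T\setminus\mathcal C$ have equal size. By the choice of $\mathcal T$,
$$
\sum_{\mathcal C\setminus\mathcal T}|D_i|\le\sum_{\mathcal T\setminus\mathcal C}|D_i|=\sum_{\mathcal T\setminus\mathcal C}|E_i|.
$$
Hence $|S_j-\sum_{i<j}E_i|\le3\|E\|_{(2s)}\le6s\omega+6\|\nu\|_{(2s)}$. Finally, $\sum_{i<j}E_i=G_j-G_1+\nu_j-\nu_1$ and $|\nu_j-\nu_1|\le\|\nu\|_{(2s)}$. ∎

**Lemma A.2 (Trimmed mean).** Let $X,\xi\in\mathbb R^n$ with $n\ge4s$. Suppose that $|X_i-x_0-\xi_i|\le\omega$ for all but at most $s$ indices. Then
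$$
|\mathrm{TM}_s(X)-x_0|\le\omega+\frac2n\Big(\Big|\sum_i\xi_i\Big|+\|\xi\|_{(2s)}\Big).
$$

*Proof.* Among the $i+s$ smallest entries of $\xi$, at least $i$ have nonexceptional indices. The increasing order statistics therefore satisfy $X_{[i]}\le x_0+\omega+\xi_{[i+s]}$. Average over $s<i\le n-s$, and use
$$
\sum_{i>2s}\xi_{[i]}\le\Big|\sum_i\xi_i\Big|+\|\xi\|_{(2s)},\qquad n-2s\ge n/2.
$$
Reversing signs gives the other inequality. ∎

We also use a consequence of Hölder's inequality. For a random vector $\xi\in\mathbb R^n$ and $r\ge2$,
$$
\big\|\,\|\xi\|_{(2s)}\big\|_{L^2}\le2s\,(n/s)^{1/r}\max_i\|\xi_i\|_{L^r}. \tag{17}
$$

*Proof of Proposition 4.1.* Write $Q_j=J_j+G_j+\nu_j$, where
$$
J_j=\alpha_j^\top\mathcal Z(w\circ p),\qquad G_j=\alpha_j^\top\mathcal Zf,\qquad \nu_j=\alpha_j^\top\Omega.
$$
From (8),
$$
\beta_i(x)^\top\mathbf 1=1,\qquad \beta_i(x)^\top\psi=x,\qquad \|\beta_i(x)\|_1\le1+|x-\bar\psi_i|/\varsigma_i.
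$$
Since $|1-\bar\psi_i|\le a\|b\|_1$ and $\varsigma_i\ge\gamma a$, we get $\|\beta_i(1)\|_1\le C$ and $\|\beta_i(0)\|_1\le C/a$. Both choices in (9) thus satisfy $\alpha_j^\top\psi=1$ and $\|\alpha_j\|_1\le C$.

*Load.* If $p$ is constant on block $j$, then $J_j$ equals that constant. Each step lies within at most two pairs of adjacent blocks. So $J$ changes at most $2s$ times.

*Fault.* For the ratio weights, put $y=f/w$ and $\mu_j=w\circ\mathcal Z^\top\alpha_j$. For the regression weights, put $y=f$ and $\mu_j=\mathcal Z^\top\alpha_j$. In both cases $G_j=\mu_j^\top y$, where $\mu_j$ is supported on block $j$, sums to one, and has $\|\mu_j\|_1\le C$. Consequently
$$
|G_j-y_t|\le Ch\,\mathrm{Lip}(y)\qquad\text{for every }t\text{ within distance }Mh\text{ of block }j. \tag{18}
$$
In particular, $|G_{j+1}-G_j|\le Ch\,\mathrm{Lip}(y)$.

*Noise.* For the ratio weights, $|\nu_j|\le2|\sum_{k\in\mathcal K_j}\Omega_k|/|\mathcal K_j|$ on every sample path, and $|\mathcal K_j|\ge h$. For the regression weights, disjointness of the windows gives $\|\alpha_j\|_2\le C/\sqrt h$. In both cases, (3) and (4) yield $\|\nu_j\|_{L^r}\le C\sigma\sqrt{r/h}$.

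Lemma A.1 and (17) now give $\|\mathcal D\|_{L^2}\le C\mathcal B(y)$.

In parts 1 and 2, fewer than $Mh$ samples precede the first block. By (18),
$$
|S_m-y_N|\le|y_1|+\mathcal D+Ch\,\mathrm{Lip}(y).
$$
If $m=0$, this holds with $\mathcal D=0$, because $N<Mh$. Both parts follow, using $w_1,w_N\in[1/2,3/2]$ for part 1.

For part 3, put $\xi_i=\beta_i(0)^\top\Omega$. On all but at most $s$ windows the load is constant, and then it contributes nothing to $\beta_i(0)^\top z$. The fault contribution is within $C\,\mathrm{Lip}(f)/a$ of $f_t$ for any $t\in W_i$. On these windows,
$$
|\beta_i(0)^\top z-S_{j(i)}-G_1-\xi_i|\le\mathcal D+C(h+1/a)\,\mathrm{Lip}(f).
$$
Moreover, $\|\xi_i\|_{L^r}\le C\sqrt r\,\sigma/a$ and $\|\sum_i\xi_i\|_{L^2}\le C\sigma\sqrt{mh}/a$. Apply Lemma A.2 with $x_0=G_1$ and $n=mh$, followed by (17). Adding $|S_m+G_1-f_N|\le\mathcal D+Ch\,\mathrm{Lip}(f)$ gives part 3. ∎

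## Appendix B. Upper Bounds in Theorems 4.2 and 4.3

By (12) and (13), $\mathcal A(n)$ is nondecreasing, while $\mathcal A(n)/n$ and $\mathcal E(n)$ are nonincreasing. Also,
$$
L\,h_r(n)^{3/2+1/r}=\sqrt r\,\sigma\,(n/s)^{1/r}. \tag{19}
$$

Let $n\ge s$ be an integer, let $h=\lceil2h_*(n)\rceil$, and let $m\le\lceil4n/h\rceil$. Then $h\le3h_*(n)$, $h\le2n$ and $mh\le6n$. We claim that
$$
\mathcal B(y)\le C\mathcal A(n)\qquad\text{whenever }\mathrm{Lip}(y)\le L. \tag{20}
$$
The first term of $\mathcal B(y)$ is at most $3\mathcal A(n)$. If $h_*(n)=n/s$, then $m\le2s$ and the second term is absent. Otherwise $h\ge h_r(n)$ for some $r$. By (19), the second term is then at most
$$
s\sigma\sqrt r\,(6n/s)^{1/r}h^{-1/2-1/r}\le\sqrt6\,sLh.
$$
This proves (20).

Taking $n=N$ in (20) and using Proposition 4.1(1) proves the upper bound of Theorem 4.3. For the ratio weights, the estimates of Appendix A hold pathwise, apart from the moment bounds on the fixed sums $\sum_{k\in\mathcal K_j}\Omega_k$. They therefore also cover signals that depend on the noise.

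For Theorem 4.2(1), take first the target $f_N$ and consider the three branches of Algorithm 1.

*Branch (a).* Here $f/w=f$ and $\mathcal R=\mathcal A(N)$, so the bound just proved applies.

*Branch (b).* We have $sL<\mathcal E(n_*)\le\mathcal A(n_*)\le Ln_*$, so $n_*>s$. Thus $4s\le4n_*\le mh\le6n_*\le N/M$. Proposition 4.1(3) and (20) bound the error by $C(\mathcal A(n_*)+\mathcal E(n_*))\le2C\mathcal A(n_*)$. By minimality, $\mathcal A(n_*-1)<\mathcal E(n_*-1)$. Hence $\mathcal A(n_*)\le2\mathcal A(n_*-1)\le2\mathcal R$.

*Branch (c).* Proposition 4.1(2) and (20) bound the error by $C\mathcal A(N)$. Put $n_0=\max\{1,\lfloor N/(6M)\rfloor\}$, so that $n_0\ge N/(12M)$. Then $\mathcal A(n_0)\le\mathcal E(n_0)$, either by the branch condition or because $\mathcal A(1)=L$. So $\mathcal A(N)\le12M\mathcal A(n_0)\le12M\mathcal R$.

Finally, $\mathcal R\ge sL$ and $|\bar f-f_N|\le ML$. The same bound thus holds for the target $\bar f$. ∎

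## Appendix C. Lower Bounds in Theorems 4.2 and 4.3

Call a random vector $\theta$ *$\lambda$-small* if $\|v^\top\theta\|_{L^r}\le\lambda\sqrt r\,\|v\|_2$ for all $v$ and all $r\in\mathcal Q$. By the triangle inequality, these constants add under sums.

For a standard Gaussian $X$ and even $r$, we have $(r/2)!\le\mathbf EX^r=(r-1)!!\le(r/2)^{r/2}$. Hence
$$
\sqrt{r/6}\le\|X\|_{L^r}\le\sqrt{r/2}. \tag{21}
$$

**Lemma C.1 (Independent pieces).** If $\zeta_i$ are independent $\lambda$-small vectors supported on disjoint deterministic sets, then $\sum_i(\zeta_i-\mathbf E\zeta_i)$ is $4\lambda$-small.

*Proof.* Let $\zeta_i'$ be independent copies, and put $Y_i=v^\top(\zeta_i-\zeta_i')$. By Jensen's inequality, it suffices to bound $\|\sum_iY_i\|_{L^r}$.

Let $v_i$ be the restriction of $v$ to the $i$th set. By (21), the even moments of $Y_i$ up to order $r$ are at most those of $2\sqrt6\,\lambda\|v_i\|_2X_i$, where the $X_i$ are independent standard Gaussians. The $Y_i$ are symmetric, so only even powers survive in the expansion of $\mathbf E(\sum_iY_i)^r$. Therefore
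$$
\Big\|\sum_iY_i\Big\|_{L^r}\le2\sqrt6\,\lambda\|v\|_2\sqrt{r/2}\le4\lambda\sqrt r\,\|v\|_2.\qquad∎
$$

**Lemma C.2 (Exchanging signal and noise).** Let $(p,f)$ be a random pair with finitely many values. Suppose that $p$ has at most $s$ steps but may have either sign, and that $f$ satisfies the fault constraints of the class considered. Suppose also that $\theta=w\circ p+f$ is $(\underline\sigma/4)$-small.

Then every estimator of a linear target $\ell(f)$ has worst-case mean absolute error at least $\frac12\mathbf E\ell(f)$. If $\mathbf E\theta=0$, its worst-case absolute bias is at least $\mathbf E\ell(f)$.

*Proof.* By (3), $\|u^\top\mathcal Z\theta\|_{L^r}\le\frac14\sqrt{r\,u^\top\Sigma u}$. Taking $r=2$ shows that
$$
\Sigma_0=\Sigma-\mathbf E[\mathcal Z\theta\theta^\top\mathcal Z^\top]\succeq0.
$$
Independently, take a centered Gaussian $\xi$ with covariance $\Sigma_0$, a uniform random sign $\kappa$, and a copy $(p',f',\theta')$.

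The vector $\kappa\mathcal Z\theta+\xi$ has zero mean and covariance $\Sigma$. Its law lies in $\mathcal N_q$, by (21) and $1/4+1/\sqrt2<1$. If $\mathbf E\theta=0$, the same holds for $\pm\mathcal Z\theta+\xi$.

Choose a constant $p_*$ larger than every value of $\|p\|_\infty$, and put
$$
Y=\mathcal Z(p_*w+\theta-\theta')+\xi.
$$
This is the observation (2) for the admissible pair $(p_*\mathbf 1+p,f)$ with noise $-\mathcal Z\theta'+\xi$. It is also the observation for $(p_*\mathbf 1-p',-f')$ with noise $\mathcal Z\theta+\xi$. In each description, the noise is independent of the pair.

If $\mathbf E\theta=0$, average over the pair in each description. The worst-case bias is at least both $|\mathbf E\hat f(Y)-\mathbf E\ell(f)|$ and $|\mathbf E\hat f(Y)+\mathbf E\ell(f)|$. This proves the second claim.

In general, use the noises $\kappa\mathcal Z\theta'+\xi$ and $\kappa\mathcal Z\theta+\xi$. Each produces $Y$ for one of the two values of $\kappa$. Twice the worst-case mean absolute error is therefore at least
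$$
\tfrac12\mathbf E|\hat f(Y)-\ell(f)|+\tfrac12\mathbf E|\hat f(Y)+\ell(f')|\ge\mathbf E\ell(f).\qquad∎
$$

*Proof of Theorem 4.2(2) and (3).* Every construction below has $\mathbf Ef\ge0$ entrywise, so $\mathbf E\ell(f)\ge\mathbf Ef_N/M$ for both targets. Put $c_0=\underline\sigma/(48\sigma)$.

**Step 1: a noise-free bound.** Take $f_k=L\max\{0,k-N+s\}$ and $p=-f/w$. Then $p$ has at most $s$ steps, $\theta=0$ and $f_N=sL$. Lemma C.2 gives the lower bound $c\,sL$, also for the bias. This covers every $n$ in (14) with $h_*(n)<1/c_0$.

Now fix $n\le N$ with $h_*(n)\ge1/c_0$. Then $n/s\ge48$, and $h_*(n)\le h_r(n)$ for all $r\in\mathcal Q$.

**Step 2: steps hidden by ramps.** Set
$$
s'=\max\{1,\lfloor s/3\rfloor\},\qquad n_1=\lfloor n/(3s)\rfloor,\qquad l=\lfloor c_0h_*(n)\rfloor.
$$
Then $s'\ge s/5$, $n_1\ge n/(6s)$ and $c_0h_*(n)/2\le l\le n_1$.

Divide the last $3n_1s'$ samples into $s'$ epochs of length $3n_1$. Independently, choose $\tau_i$ uniformly in the middle third of epoch $i$. For $0<\delta\le Ll/4$, put $F=s'\delta$ and
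$$
p^0=-\delta\sum_i\mathbf 1_{\ge\tau_i},\qquad \rho_k=\delta\sum_i\min\Big\{1,\frac{\max\{0,k-\tau_i+1\}}l\Big\}.
$$
Then
$$
B:=-(p^0+\rho)=\sum_i\phi(\cdot-\tau_i),
$$
where $\phi(t)=\delta(1-(t+1)/l)$ for $0\le t<l$ and $\phi(t)=0$ otherwise. The $i$th summand is supported in epoch $i$ and vanishes at its endpoints.

Define $f^0=\rho+\mathbf EB$. We have $\mathrm{Lip}(\rho)\le\delta/l$. An increment of $\mathbf EB$ telescopes to a difference of two values of $\phi$ divided by $n_1$, so $\mathrm{Lip}(\mathbf EB)\le\delta/n_1$. Consequently
$$
f^0\ge0,\qquad f^0_1=p^0_1=0,\qquad f^0_N=F,\qquad \mathrm{Lip}(f^0)\le L/2,\qquad p^0+f^0=\mathbf EB-B.
$$

By Cauchy–Schwarz,
$$
|v^\top\phi(\cdot-\tau_i)|^r\le(\delta\sqrt l)^r\,\|v\|_2^{r-2}\sum_{k=\tau_i}^{\tau_i+l-1}v_k^2.
$$
The last sum has expectation at most $(l/n_1)\|v\|_2^2$. Using $l\le c_0h_r(n)$ and (19), we obtain
$$
\|v^\top\phi(\cdot-\tau_i)\|_{L^r}\le\frac L4\,l^{3/2+1/r}(6s/n)^{1/r}\|v\|_2\le c_0\sigma\sqrt r\,\|v\|_2.
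$$
By Lemma C.1, $\mathbf EB-B$ is $4c_0\sigma$-small.

**Step 3: hiding the ripple.** The total current of the pair $(p^0,f^0)$ is
$$
w\circ p^0+f^0=(\mathbf EB-B)+\varepsilon\circ p^0,\qquad \|\varepsilon\circ p^0\|_\infty\le aF.
$$
Put
$$
\Lambda_1=L,\qquad \Lambda_2=\sigma/\sqrt n,\qquad \Lambda_3=\sigma\min_r\sqrt r\,(s/n)^{1-1/r}.
$$
We hide $\varepsilon\circ p^0$ in the fault, in the noise, or in the load.

*(i) Suppose $aF\le c_0\Lambda_1$.* Take $p=p^0$ and $f=f^0-\varepsilon\circ p^0$. Then $f_1=0$ and $\mathrm{Lip}(f)\le L/2+2aF\le L$. The vector $\theta=\mathbf EB-B$ is centered and $4c_0\sigma$-small. Also $\mathbf Ef=-w\circ\mathbf Ep^0\ge0$ and $f_N=w_NF\ge F/2$.

*(ii) Suppose $aF\le c_0\Lambda_2$.* Keep the pair $(p^0,f^0)$. Since $\|\varepsilon\circ p^0\|_2\le aF\sqrt n\le c_0\sigma$, the vector $\theta$ is $5c_0\sigma$-small.

*(iii) Suppose $aF\le c_0\Lambda_3$ and $s\ge3$.* The vector $u=\varepsilon\circ\mathbf Ep^0$ is supported on the epochs. Independently of everything else, choose $\tau_i'$ uniformly in epoch $i$. Let $\Pi_i$ equal $3n_1u_{\tau_i'}$ at $\tau_i'$ and zero elsewhere. Then $\Pi=\sum_i\Pi_i$ has mean $u$.

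Take $f=f^0$ and $p=p^0-\Pi/w$. This load has at most $3s'\le s$ steps, and
$$
\theta=(\mathbf EB-B)+\varepsilon\circ(p^0-\mathbf Ep^0)+(\mathbf E\Pi-\Pi)
$$
is centered. The middle term is a sum of independent centered vectors, each supported in the middle third of one epoch. Each has Euclidean norm at most $aF\sqrt{n_1}\le c_0\sigma$, by the choice $r=2$ in $\Lambda_3$. For the last term,
$$
\|v^\top\Pi_i\|_{L^r}\le aF\,(3n_1)^{1-1/r}\|v\|_r\le c_0\sigma\sqrt r\,\|v\|_2.
$$
Lemma C.1 shows that each of the three terms is $4c_0\sigma$-small. Thus $\theta$ is $12c_0\sigma$-small, and $12c_0\sigma=\underline\sigma/4$.

**Step 4: conclusion.** In the $j$th case, choose $\delta$ so that
$$
F=\min\{s'Ll/4,\ c_0\Lambda_j/a\}\ge\frac{c_0}{40}\min\{\mathcal A(n),\Lambda_j/a\}.
$$
Lemma C.2 gives the lower bound $c\min\{\mathcal A(n),\Lambda_j/a\}$. If $s\le2$, case (iii) is not needed, because $\Lambda_3\le2\Lambda_2$. Part 2 now follows from Step 1 and
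$$
\min\{\mathcal A(n),\mathcal E(n)\}\le sL+\sum_{j=1}^3\min\{\mathcal A(n),\Lambda_j/a\}.
$$

Only case (ii) can have $\mathbf E\theta\ne0$. It is not needed when $a=0$, since case (i) then suffices. It is also not needed when $q=2$ and $s\ge3$, since then $\Lambda_2\le\Lambda_3$. This proves part 3. ∎

*Proof of the lower bound in Theorem 4.3.* In Step 1, take $g_k=L\max\{0,k-N+s\}$, $p=-g$ and $f=w\circ g$. This gives the bound $c\,sL$, which suffices if $h_*(N)<1/c_0$.

Otherwise use Step 2 with $n=N$ and $\delta=Ll/4$, and take the pair $(p^0,w\circ f^0)$. Its fault power is $f^0$, which is admissible. The vector $\theta=w\circ(\mathbf EB-B)$ is centered and $6c_0\sigma$-small. Since $f_N\ge F/2\ge c_0\mathcal A(N)/80$, Lemma C.2 gives the claim. ∎

## Appendix D. Evaluation of the Rate

*Proof of (15).* For $q=2$,
$$
\mathcal A(n)\asymp\min\{Ln,\ sL+\sqrt{L\sigma}\,s^{3/4}n^{1/4}\},\qquad \mathcal E(n)\asymp sL+\frac La+\frac\sigma a\sqrt{\frac sn}.
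$$
If $a=0$, then $\mathcal R=\mathcal A(N)$ and we are done. Let $a>0$. Allowing real $n\in(0,N]$ in (14) changes $\mathcal R$ by a factor of at most two.

The constant part of $\mathcal E$ contributes $\min\{\mathcal A(N),sL+L/a\}$, which is at least $sL$. The decreasing part $\sigma a^{-1}\sqrt{s/n}$ meets $Ln$ at height $(L\sigma^2s/a^2)^{1/3}$. It meets $\sqrt{L\sigma}\,s^{3/4}n^{1/4}$ at height $(L\sigma^2s^2/a)^{1/3}$. Up to constant factors and an additive $sL$, its contribution is the minimum of these two heights and $\mathcal A(N)$. Taking the larger of the two contributions gives (15). ∎

*Proof of (16).* Here $\mathcal R=\mathcal A(N)$. Put $\varrho=(\sigma/L)^{2/3}$ and $\lambda=\log(N/(s\varrho))$. Then
$$
h_r(N)=\varrho\,r^{r/(3r+2)}e^{2\lambda/(3r+2)},\qquad r^{r/(3r+2)}\asymp r^{1/3}.
$$
If $\lambda\le0$, then $h_r(N)\ge N/s$ for all $r$, and both sides of (16) equal $LN$.

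Let $\lambda>0$. For every $r\ge2$,
$$
re^{6\lambda/(3r+2)}\ge re^{\lambda/r}\ge2+\lambda.
$$
An even $r\in[2+\lambda,4+\lambda]$ attains this up to an absolute factor. Hence $\min_rh_r(N)\asymp\varrho(2+\lambda)^{1/3}$, which gives (16). ∎
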